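\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How Far Observation-Adjusted Control Limits Can Improve Mean-Based Tests in Detecting a Heavier Pareto Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the index of independent Pareto observations falls from $\alpha_0$ to $\alpha_1\ne1$, and put $\rho=\alpha_0/\min\{\alpha_1,1\}$. We consider all tests that combine monotonically $m$ convex nondecreasing statistics of the raw observations, such as CUSUM statistics and sliding averages. At in-control average run length $\gamma$, their least worst-case delay has the exact order $m\gamma^{1/(1+m(\rho-1))}$, uniformly for $1\le m\le\log\gamma$. For $\alpha_1<1$ we find the sharp constant for $m=1$ under Lorden's criterion, and show that adjusting the limit of the raw-scale CUSUM test by a decreasing function of a sliding average does not improve it. For fixed $m$ the delay remains polynomial if the statistics are linear and the alarm region is arbitrary. Its exponent is then $1/(2+m(\rho-1))$ when $2\alpha_1\le\alpha_0<1$.
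\end{abstract}

\section{Introduction}

A sequential test should signal soon after the distribution of the observations changes, while keeping its in-control average run length (ARL) above a prescribed level $\gamma$. The theory of such tests goes back to Page (1954), Lorden (1971) and Pollak (1985). For scores $Z_i$ computed from the observations $X_i$, Page's upper-sided CUSUM test is
\begin{equation}\label{cusum}
T_C(c)=\min\{n\ge1: W_n\ge c\},\qquad W_n=\max_{1\le k\le n}\sum_{i=n-k+1}^nZ_i .
\end{equation}
Tang and Han (2024) study the CUSUM test with observation-adjusted control limits (CUSUM-OAL),
\begin{equation}\label{oal}
T_C(cg)=\min\{n\ge1: W_n\ge cg(\hat Z_n)\},
\end{equation}
where $g$ is decreasing and $\hat Z_n$ is the average of the last $\min\{n,w\}$ scores. Their Theorem 2.1 assumes that the score has an exponential moment. It gives an in-control ARL exponential in $c$ and, under positive drift, an out-of-control ARL linear in $c$.

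They apply the test to extremely heavy-tailed observations, that is, to Pareto variables of index below one. They set aside statistics built from means or variances because these moments are infinite, and use the log-likelihood ratio, an affine function of $\log X_i$. With that score the worst-case delay leaves no room for improvement: the test (\ref{cusum}) is exactly optimal for Lorden's criterion (Moustakides 1986), with delay of order $\log\gamma$. But how far does the method reach without an exponential moment? Can a chart of the raw observations be repaired by letting further averages adjust its control limit, and how many averages does this take?

Several lines of work bear on this question. For a fixed negative drift and subexponential scores, Asmussen (1998) showed that a CUSUM excursion reaches a high level through one large observation. Rhee, Blanchet and Zwart (2019) treated fixed sets of random walk paths that require several large observations. At a fixed sample size, Jure\v{c}kov\'a (1981) and He et al.\ (1990) studied the tails of estimators under heavy-tailed errors, the latter relating them to the breakdown point. On the constructive side, about $\log(1/\delta)$ block means suffice to estimate a mean with error probability $\delta$ (see Devroye et al.\ 2016), and Fialov\'a, Jure\v{c}kov\'a and Picek (2004) estimated a Pareto index from block means. Sankararaman and Narayanaswamy (2023) and Tang, Chen, Li and Yu (2026) gave robust online tests for a mean change under heavy tails; the lower bounds of the latter concern unrestricted procedures. We know of no earlier delay bound in terms of the number of mean-type statistics that a test uses.

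The main purpose of this paper is to give such bounds for Pareto observations whose index decreases to a value other than one. The statistics and limits may vary arbitrarily with time and with $\gamma$, and the number of statistics may grow with $\gamma$. For monotone combinations of convex nondecreasing statistics we obtain the exact order of the worst-case delay. Each additional statistic improves the exponent, and a logarithmic delay takes a number of statistics of order $\log\gamma$.

Section 2 defines the tests and states the results. Section 3 evaluates them at the parameter values used by Tang and Han, and Section 4 concludes. The proofs are in the Appendix.

\section{Tests based on $m$ statistics and estimation and comparison of their delays}

Let $X_1,X_2,\dots$ be independent, with density $f_0(x)=\alpha_0x^{-1-\alpha_0}$ before the change-point and $f_1(x)=\alpha_1x^{-1-\alpha_1}$ from it on, for $x\ge1$. Throughout,
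\[
0<\alpha_1<\alpha_0<\infty,\qquad \alpha_1\ne1,\qquad \beta=\min\{\alpha_1,1\},\qquad \rho=\alpha_0/\beta>1 .
\]
Write $\PP_k,\EE_k$ when the change-point is $k\ge1$, and $\PP_0,\EE_0$ when there is no change. The worst-case delays of Pollak and Lorden are
\[
D_P(T)=\sup_k\EE_k(T-k+1\mid T\ge k),\qquad
D_L(T)=\sup_k\operatorname*{ess\,sup}\EE_k\big((T-k+1)^+\mid X_1,\dots,X_{k-1}\big).
\]
The first supremum is over those $k$ with $\PP_0(T\ge k)>0$, and $D_P\le D_L$.

A test based on $m$ statistics is a stopping time
\[
T=\min\{n\ge1:\ (F_{n1},\dots,F_{nm})(X_1,\dots,X_n)\in B_n\},
\]
where the $F_{nj}$ are real functions on $[1,\infty)^n$ and the $B_n\subset\R^m$ are Borel sets. A set is called \emph{upper} if, together with $x$, it contains every $y\ge x$ in the coordinatewise order. We consider three classes.
\begin{itemize}
\item[$\mathcal C_m$:] Every $F_{nj}$ is convex and nondecreasing in each observation, and every $B_n$ is upper.
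\item[$\mathcal L_m$:] Every $F_{nj}$ is affine, with coefficients of any sign, and the $B_n$ are arbitrary.
\item[$\mathcal O$:] The tests (\ref{oal}) with $Z_i=X_i-r$, for any $r\ge1$, $c>0$, $1\le w\le\infty$ and any nonincreasing $g:\R\to\R$.
\end{itemize}
The class $\mathcal C_1$ contains the upper-sided Shewhart, moving average, EWMA and CUSUM charts of $X_i$ or of $X_i^2$, with any nonrandom dynamic limits. It also contains any finite number of these run in parallel. A test in $\mathcal C_m$ compares one statistic with a limit that decreases in $m-1$ others. In particular $\mathcal O\subset\mathcal C_2$.

We first define a test that belongs to both $\mathcal C_m$ and $\mathcal L_m$. For an integer $b\ge1$ and $s>0$, put
\[
\ell_b(s)=\begin{cases}\log^+(b^{1/\alpha_1}/s)&\text{if }\alpha_1<1,\\ (\log b)\,1\{s<b\nu\}&\text{if }\alpha_1>1,\end{cases}
\]
where, in the second case, $\nu=(\mu_0+\mu_1)/2$ and $\mu_j=\alpha_j/(\alpha_j-1)$. Let $\bar\ell=\sup_b\EE_1\ell_b(X_1+\dots+X_b)$, which is shown to be finite in the Appendix. Divide the observations into consecutive groups, each consisting of $m$ blocks of length $b$. The test $T_{m,b}$ stops at the end of the first group whose block sums satisfy
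\begin{equation}\label{block}
\ell_b(S_1)+\dots+\ell_b(S_m)\le2m\bar\ell .
\end{equation}

\begin{theorem}\label{main}
There is a constant $C$, depending only on $\alpha_0$ and $\alpha_1$, such that the following hold for all $\gamma\ge e$ and all integers $1\le m\le\log\gamma$.

(i) Every $T\in\mathcal C_m$ with $\EE_0T\ge\gamma$ satisfies
\[
D_P(T)\ge C^{-1}m\,\gamma^{1/(1+m(\rho-1))}.
\]

(ii) For a suitable $b$ we have $\EE_0T_{m,b}\ge\gamma$ and
\[
D_L(T_{m,b})\le C\,m\,\gamma^{1/(1+m(\rho-1))}.
\]
\end{theorem}

Thus one adjusting average can lower the exponent from $1/\rho$ to $1/(2\rho-1)$. The next theorem shows that, for $\alpha_1<1$, the particular adjustment in (\ref{oal}) does not even lower the constant.

\begin{theorem}\label{const}
Let $\alpha_1<1$. As $\gamma\to\infty$,
\[
\inf\{D_L(T):T\in\mathcal C_1\cup\mathcal O,\ \EE_0T\ge\gamma\}=(\kappa+o(1))\,\gamma^{\alpha_1/\alpha_0},
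\qquad \kappa=\frac{\sin\pi\alpha_1}{\pi\alpha_1}.
\]
For any fixed $\theta\in(\alpha_1,\min\{\alpha_0,1\})$, this value is attained asymptotically by the test (\ref{cusum}) with $Z_i=X_i-c^{1-\theta}$ and a suitable $c\sim\gamma^{1/\alpha_0}$.
\end{theorem}

The two theorems differ because $W_n$ and $\hat Z_n$ share observations, so that one large value moves both. In $T_{2,b}$ the limit is adjusted by a disjoint block.

Next we allow weights of both signs and control limits that are not monotone.

\begin{theorem}\label{linear}
(i) Let $\omega=1+\alpha_0+\alpha_0/\alpha_1$. There is a constant $C=C(\alpha_0,\alpha_1)$ such that, for $1\le m\le\log\gamma$, every $T\in\mathcal L_m$ with $\EE_0T\ge\gamma$ satisfies
\[
D_P(T)\ge C^{-1}m\,\gamma^{1/(2+m\omega)} .
\]
(ii) Let $2\alpha_1\le\alpha_0<1$ and fix $m$. For both $D=D_P$ and $D=D_L$, as $\gamma\to\infty$,
\[
\inf\{D(T):T\in\mathcal L_m,\ \EE_0T\ge\gamma\}=\gamma^{1/(2+m(\rho-1))+o(1)} .
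\]
\end{theorem}

\begin{corollary}\label{cor}
Let $m=m(\gamma)$. Tests in $\mathcal C_m\cup\mathcal L_m$ with $\EE_0T\ge\gamma$ can have delay $O(\log\gamma)$, under either criterion, if and only if $\liminf_{\gamma\to\infty}m/\log\gamma>0$.
\end{corollary}

\begin{remark}
For $p>0$, the variable $X_i^p$ is Pareto with its index divided by $p$. If $p\ne\alpha_1$, Theorem \ref{main} therefore holds for convex nondecreasing statistics of the scores $(X_i^p-1)/p$, with $\rho=\alpha_0/\min\{\alpha_1,p\}$. So the test (\ref{oal}) has polynomial worst-case delay for each of these scores, whatever $g$ and $w$ are, although the scores tend to $\log X_i$ as $p\downarrow0$.
\end{remark}

\begin{remark}
Convex statistics and arbitrary regions cannot be allowed together. Both $x$ and $x-\log x$ are convex and nondecreasing on $[1,\infty)$. Hence $\sum\log X_i$ over a block is a difference of two admissible statistics, and likelihood ratio tests on blocks of length $C\log\gamma$ have delay $O(\log\gamma)$.
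\end{remark}

\begin{remark}
The lower bounds concern the worst change-point. They do not bound $\EE_1T$ alone, which an adjusted limit can keep bounded; see Theorem 2.4 of Tang and Han (2024).
\end{remark}

\section{Numerical comparison}

Table 1 evaluates Theorems \ref{main} and \ref{const} at the parameter values in the simulation of Tang and Han. The entries come from the formulas and are not simulated.

\begin{center}
\textbf{Table 1.} The constant $\kappa$ and the exponent of $\gamma$ in the optimal delay, for $\alpha_0=0.9$.\\[5pt]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\alpha_1$&$\kappa$&$\mathcal C_1$ and $\mathcal O$&$\mathcal C_2$&$\mathcal C_5$&$\mathcal C_{10}$\\\hline
0.7&0.368&7/9&7/11&7/17&7/27\\
0.5&0.637&5/9&5/13&1/5&1/9\\
0.3&0.858&1/3&1/5&1/11&1/21\\\hline
\end{tabular}
\end{center}

The Shewhart chart has delay exactly $\gamma^{\alpha_1/\alpha_0}$. At $\alpha_1=0.3$, no test in $\mathcal C_1\cup\mathcal O$ reduces its Lorden delay by more than about $14\%$ in the limit. At the same parameters, two disjoint block means reach the exponent $1/5$, and the best exponent in $\mathcal L_1$ is $1/4$.

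\section{Conclusion}

For a decrease of the Pareto index to $\alpha_1\ne1$, the findings are as follows.

(1) Monotone tests based on $m\le\log\gamma$ convex nondecreasing statistics have optimal delay of order $m\gamma^{1/(1+m(\rho-1))}$, and block means attain it. Means can thus give logarithmic delay even when the expectation is infinite, but order $\log\gamma$ of them are needed, however they are combined.

(2) For $\alpha_1<1$, the sliding-average adjustment of the raw-scale CUSUM test gives no first-order gain in Lorden's delay.

We have not determined the constant for $m\ge2$, or the exact exponent in $\mathcal L_m$ outside $2\alpha_1\le\alpha_0<1$. The centred sample variance is neither monotone nor linear and is not covered.

\section*{APPENDIX: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $Q_0$ and $Q_1$ be the laws of $(X_1,\dots,X_n)$ under $\PP_0$ and $\PP_1$. Unless stated otherwise, $C,C_1,C_2>1$ depend only on $\alpha_0,\alpha_1$, and $C$ may change from line to line.

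Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, let $m\le n$, and put $R=\prod_{i=1}^n\min\{1,nU_i/m\}$. Then
\begin{equation}\label{R}
\prod_{i\in J}U_i\ge(m/n)^mR\quad\text{whenever }|J|\le m,\qquad \EE R^{-1/2}=(1+m/n)^n\le e^m .
\end{equation}
For any event $G$ and $s>0$, H\"older's inequality gives $\PP(G)^{1+2s}\le\EE(R^s;G)(\EE R^{-1/2})^{2s}$. Hence
\begin{equation}\label{holder}
\EE(R^s;G)\ge e^{-2sm}\,\PP(G)^{1+2s}.
\end{equation}

Say that a Borel set $A\subset\R^n$ has \emph{order $m$} if for every $x\in A$ there are $a_1,\dots,a_m\in[0,\infty)^n$ such that
\[
\{y\in\R^n: a_j\cdot y\ge a_j\cdot x,\ 1\le j\le m\}\subset A .
\]
Such a set is upper, and every upper Borel set has order $n$.

The next lemma is the main step. Its proof turns sums into maxima by dividing by exponential variables, a device used for sketching by Andoni (2017). We also use the fact that decreasing events of independent variables are positively correlated (Esary, Proschan and Walkup 1967).

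\begin{lemma}\label{key}
If $A\subset\R^n$ has order $m\le n$, then
\[
Q_0(A)\ge C_1^{-m}(m/n)^{m(\rho-1)}Q_1(A)^{2\rho-1}.
\]
\end{lemma}

\begin{proof}
Write $y^J$ for $y$ with the coordinates outside $J$ replaced by zero. The set
\[
A^*=\{y\in[0,\infty)^n: y^J\in A\text{ for some }J\text{ with }|J|=m\}
\]
is Borel and upper. Let $X\sim Q_1$, let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, independent of $X$, and put $Y_i=X_i/\xi_i$.

Condition on $X=x\in A$ and take $a_1,\dots,a_m$ as in the definition. If $a_j\ne0$, the event $\{\max_ia_{ji}Y_i\ge a_j\cdot x\}$ has probability
\[
1-\prod_i\exp\Big(-\frac{a_{ji}x_i}{a_j\cdot x}\Big)=1-e^{-1}>\tfrac12 ,
\]
and if $a_j=0$ it is certain. These $m$ events are decreasing in $\xi$, so they all occur with probability at least $2^{-m}$. When they do, choose $J$ of size $m$ containing a maximizing index for each $j$. Then $a_j\cdot Y^J\ge a_j\cdot x$ for all $j$, so $Y\in A^*$. Thus $\PP(Y\in A^*)\ge2^{-m}Q_1(A)$.

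Since $\alpha_1\ne1$, there is $K=K(\alpha_1)\ge1$ such that, for all $t>0$,
\[
\PP(Y_i>t)\le\EE_1\min\{1,X_1/t\}=\frac1t\int_0^t\min\{1,s^{-\alpha_1}\}\,ds\le(K/t)^\beta .
\]
So $\tilde Y_i=KU_i^{-1/\beta}$ is stochastically larger than $Y_i$, and $\PP(\tilde Y\in A^*)\ge2^{-m}Q_1(A)$.

Given $U$, keep each $\tilde Y_i$ independently with probability $K^{-\alpha_0}U_i^{\rho-1}$, and replace it by zero otherwise. The resulting vector $Y'$ has independent coordinates, and for $t\ge1$,
\[
\PP(Y_i'>t)\le K^{-\alpha_0}\int_0^{(K/t)^\beta}u^{\rho-1}\,du\le t^{-\alpha_0}.
\]
As $A$ is upper, $Q_0(A)\ge\PP(Y'\in A)$. If $\tilde Y^J\in A$ and the coordinates in $J$ are all kept, then $Y'\in A$. By (\ref{R}),
\[
Q_0(A)\ge K^{-\alpha_0m}(m/n)^{m(\rho-1)}\,\EE(R^{\rho-1};\tilde Y\in A^*).
\]
Now (\ref{holder}) gives the result with $C_1=K^{\alpha_0}e^{2\rho-2}2^{2\rho-1}$.
\end{proof}

The second lemma controls false alarms. Fix an integer $q>\max\{\alpha_0,1\}$. For $1<j<q$, the term $y^{q-j}\xi^j$ is a weighted geometric mean of $y^{q-1}\xi$ and $\xi^q$. By the binomial theorem and Young's inequality,
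\begin{equation}\label{young}
(y+\xi)^q\le y^q+\eta_1qy^{q-1}\xi+\eta_2\xi^q\qquad(y,\xi\ge0).
\end{equation}
Here either one of $\eta_1,\eta_2$ may be any prescribed number greater than $1$, provided that the other is large enough.

\begin{lemma}\label{drift}
Let $c>0$, $r\ge\eta_1\EE_0\min\{X_1,c\}$, $Z_i=X_i-r$ and $W_0=0$. Put
\[
V(x)=\min\{1,x^+/c\}^q,\qquad \Delta=\frac{\eta_2\,q}{q-\alpha_0}\,c^{-\alpha_0}.
\]
Then $V(W_n)-n\Delta$ is a $\PP_0$-supermartingale. Consequently
\[
\EE_0V(X_1+\dots+X_b-br)\le b\Delta,\qquad \EE_0T_C(c)\ge1/\Delta .
\]
\end{lemma}

\begin{proof}
We have $W_n=W_{n-1}^++X_n-r$. If $W_{n-1}\ge c$, then $V$ cannot increase. Otherwise put $z=W_{n-1}^+/c$, $y=(z-r/c)^+$ and $\xi=\min\{1,X_n/c\}$, so that $V(W_n)\le(y+\xi)^q$. By (\ref{young}), the conditional mean of the right side is at most
\[
y^q+qy^{q-1}r/c+\eta_2\EE_0\xi^q\le z^q+\Delta ,
\]
because $\EE_0\xi^q\le\int_0^1qt^{q-1}(ct)^{-\alpha_0}dt$. The first consequence follows from $X_1+\dots+X_b-br\le W_b$. The second follows by optional stopping, since $T_C(c)$ is almost surely finite and $V=1$ at that time.
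\end{proof}

\medskip\noindent\textbf{A reduction for the lower bounds.}
Let $\EE_0T\ge\gamma$ and $D_P(T)<\infty$. Put $n=\lceil2D_P(T)\rceil\le3D_P(T)$ and $m'=\min\{m,n\}$. For a history $h=(X_1,\dots,X_{k-1})$ with $T\ge k$, let $A_h$ be the set of values of the next $n$ observations for which the alarm condition holds at one of the times $k,\dots,k+n-1$. By Markov's inequality,
\begin{equation}\label{half}
\EE_0\big(Q_1(A_h)\mid T\ge k\big)\ge\tfrac12\qquad\text{whenever }\PP_0(T\ge k)>0 .
\end{equation}
If $\EE_0(Q_0(A_h)\mid T\ge k)\ge p$ for all such $k$, then $\PP_0(T>jn)\le(1-p)^j$ for every $j$, and so
\begin{equation}\label{geom}
\gamma\le n/p .
\end{equation}
Finally, for fixed $a,a'>0$ and $m\le\log\gamma$,
\begin{equation}\label{solve}
\gamma\le(Cn/m')^{a+a'm'}\quad\text{implies}\quad m\gamma^{1/(a+a'm)}\le C'n ,
\end{equation}
where $C'$ depends only on $C,a,a'$. This is immediate if $m\le n$. If $m>n$, the hypothesis reads $\gamma\le C^{a+a'n}$. It gives both $\gamma^{1/(a+a'm)}\le C$ and $m\le\log\gamma\le(a+a')n\log C$.

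\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
(i) Extend each statistic $F$ to all real arguments by $F(x\vee\one)$, where $\one=(1,\dots,1)$. The extension is finite, convex and nondecreasing, so it has a nonnegative subgradient at every point. Use the extensions to define $A_h\subset\R^n$.

Given $x\in A_h$, choose a time at which the alarm condition holds. Let $a_1,\dots,a_m$ be subgradients at $x$ of the statistics of that time, with $h$ fixed. If $a_j\cdot y\ge a_j\cdot x$ for all $j$, each statistic is at least as large at $y$ as at $x$, so $y\in A_h$. Hence $A_h$ has order $m$, and also order $m'$.

By Lemma \ref{key}, Jensen's inequality and (\ref{half}), we may take
\[
p=2^{1-2\rho}C_1^{-m'}(m'/n)^{m'(\rho-1)}
\]
in (\ref{geom}). Since $n\le2^{m'}n/m'$, we get $\gamma\le(Cn/m')^{1+m'(\rho-1)}$. Now apply (\ref{solve}).

(ii) Let $S=X_1+\dots+X_b$. We claim that for a fixed large $q$ and all $b$,
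\begin{equation}\label{score}
\EE_1\ell_b(S)\le C,\qquad \EE_0e^{-q\ell_b(S)}\le Cb^{1-\rho}.
\end{equation}

Suppose first that $\alpha_1<1$, and put $c=b^{1/\alpha_1}$. For $t>0$,
\[
\PP_1(\ell_b(S)>t)\le\PP_1\big(\max_{i\le b}X_i<ce^{-t}\big)\le\exp(-e^{\alpha_1t}),
\]
which gives the first bound. Fix $\theta\in(\alpha_1,\min\{\alpha_0,1\})$. Apply Lemma \ref{drift} with $\eta_1=2$ and $r=2\EE_0\min\{X_1,c\}\le2c^{1-\theta}\EE_0X_1^\theta$. This gives
\[
\EE_0e^{-q\ell_b(S)}=\EE_0\min\{1,S/c\}^q\le2^q\big(\EE_0V(S-br)+(br/c)^q\big)\le C\big(b^{1-\rho}+b^{q(1-\theta/\alpha_1)}\big).
\]
The second bound follows once $q(\theta/\alpha_1-1)\ge\rho-1$.

Suppose next that $\alpha_1>1$, so that $\rho=\alpha_0$. Truncate the observations at a fixed level at which their $\PP_1$-mean exceeds $\nu$. Chebyshev's inequality then gives $\PP_1(S<b\nu)\le C/b$, and hence the first bound. Lemma \ref{drift}, with $r=(\mu_0+\nu)/2$, $\eta_1=r/\mu_0$ and $c=b(\nu-r)$, gives $\PP_0(S\ge b\nu)\le Cb^{1-\rho}$. Since $\EE_0e^{-q\ell_b(S)}\le b^{-q}+\PP_0(S\ge b\nu)$, the claim (\ref{score}) follows.

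By Markov's inequality, a post-change group satisfies (\ref{block}) with probability at least $1/2$. Thus $D_L(T_{m,b})\le3mb$. An in-control group satisfies (\ref{block}) with probability at most
\[
e^{2qm\bar\ell}(Cb^{1-\rho})^m=(C_2b^{1-\rho})^m .
\]
Hence $\EE_0T_{m,b}\ge C_2^{-m}b^{1+m(\rho-1)}$, and we may take $b=\lceil C_2^{1/(\rho-1)}\gamma^{1/(1+m(\rho-1))}\rceil$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{const}.}
Let $\sigma(t)=\min\{n:X_1+\dots+X_n>t\}$ and $H(t)=\EE_1\sigma(t)$. The renewal theorem for tails of index $\alpha_1\in(0,1)$ states that
\begin{equation}\label{renewal}
H(t)\sim\kappa t^{\alpha_1}\qquad(t\to\infty);
\end{equation}
see Feller (1971, Section XIV.3).

\emph{The upper bound.} Let $r=c^{1-\theta}$. Then $\EE_0\min\{X_1,c\}=o(r)$. So for any fixed $q$ and $\eta_2>1$, Lemma \ref{drift} applies when $c$ is large. Letting $q\to\infty$ and $\eta_2\downarrow1$ afterwards, we obtain $\liminf c^{-\alpha_0}\EE_0T_C(c)\ge1$. Some $c\sim\gamma^{1/\alpha_0}$ therefore meets the ARL constraint.

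Fix $\varepsilon>0$ and divide the post-change observations into blocks of length $N=\lfloor\varepsilon c^\theta\rfloor$. Since $Nr\le\varepsilon c$, the test has stopped by the time a partial sum within a block exceeds $t=(1+\varepsilon)c$, whatever the history. Hence
\[
D_L(T_C(c))\le\frac{\EE_1\min\{\sigma(t),N\}}{\PP_1(\sigma(t)\le N)}\le\frac{H(t)}{1-H(t)/N}\sim\kappa(1+\varepsilon)^{\alpha_1}c^{\alpha_1},
\]
because $\theta>\alpha_1$. Let $\varepsilon\downarrow0$.

\emph{The lower bound for $\mathcal O$.} Put
\[
t_n=\inf\big\{s\ge0:\ 1-r+s\ge cg\big(1-r+s/\min\{n,w\}\big)\big\}.
\]
This sequence is nondecreasing; call its limit $t_\infty$. If $X_n-1>t_n$, the alarm condition holds at time $n$. Thus $\gamma\le(1+t_\infty)^{\alpha_0}$, and $t_1>0$ when $\gamma>1$.

Conversely, let $s=\sum_{i\le n}(X_i-1)$. Since $r\ge1$, we have $W_n\le1-r+s$, and also $\hat Z_n\le1-r+s/\min\{n,w\}$. So there is no alarm at time $n$ if $s<t_n$.

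Choose $k$ with $t_k>\gamma^{1/\alpha_0}-2$. The histories with $\sum_{i<k}(X_i-1)<\min\{1,t_1\}$ have positive probability and satisfy $T\ge k$. After such a history there is no alarm while $X_k+\dots+X_n\le\gamma^{1/\alpha_0}-2$. Therefore $D_L(T)\ge H(\gamma^{1/\alpha_0}-2)$, and (\ref{renewal}) applies.

\emph{The lower bound for $\mathcal C_1$.} Take any tests $T=T_\gamma\in\mathcal C_1$ with $\EE_0T\ge\gamma$. Fix a small $\varepsilon>0$, and choose integers $N$ with $N/\gamma\to0$ and $N\gamma^{-1/\rho}\to\infty$. There is a multiple $N_0\ge0$ of $N$ such that $\PP_0(T>N_0)>0$ and, with $N_1=N_0+N$,
\begin{equation}\label{quiet}
\PP_0(T\le N_1\mid T>N_0)\le(1+\varepsilon)N/\gamma .
\end{equation}
Otherwise the argument for (\ref{geom}) would give $\EE_0T<\gamma$.

For large $\gamma$, the set $\mathcal K=\{x\in[1,\infty)^{N_1}:T>N_1\}$ has positive measure. It is convex and is closed under decreasing coordinates within $[1,\infty)$. With $e_i$ the unit vectors, put
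\[
t_i=\sup\{s\ge0:\one+se_i\in\mathcal K\}\in(0,\infty].
\]
Monotonicity and convexity give, for $x\in[1,\infty)^{N_1}$,
\begin{equation}\label{simplex}
\sum_i(x_i-1)/t_i<1\ \Longrightarrow\ x\in\mathcal K\ \Longrightarrow\ x_i-1\le t_i\ \text{ for all }i .
\end{equation}
Let $I=\{N_0+1,\dots,N_1\}$ and $\lambda_i=t_i^{-\alpha_1}$. By (\ref{quiet}) and the second implication,
\[
\prod_{i\in I}\big(1-(1+t_i)^{-\alpha_0}\big)\ge1-(1+\varepsilon)N/\gamma .
\]
So $\min_{i\in I}t_i\to\infty$, and $\sum_{i\in I}\lambda_i^\rho\le(1+2\varepsilon)N/\gamma$ for large $\gamma$. By Jensen's inequality,
\begin{equation}\label{clock}
\sum_{i\in I}\lambda_i\le(1+2\varepsilon)N\gamma^{-1/\rho}.
\end{equation}

Set $t_i=\gamma$ for $i>N_1$, so that $\sup_{i>N_0}\lambda_i\to0$. For $k\in I$ define
\[
\tau(k)=\min\Big\{n\ge k:\sum_{i=k}^nX_i/t_i\ge1\Big\},\qquad \Lambda(k)=\sum_{i=k}^{\tau(k)}\lambda_i .
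\]
For $0<\delta<1$, the histories with $\sum_{i<k}(X_i-1)/t_i<\delta$ have positive probability. Pad the observations with ones and use the first implication of (\ref{simplex}). It shows that after such a history $T>n$ whenever $n\le N_1$ and $\sum_{i=k}^nX_i/t_i\le1-\delta$. Letting $\delta\downarrow0$ gives
\begin{equation}\label{step}
\EE_1\big(\min\{\tau(k),N_1\}-k+1\big)\le D_L(T)\qquad(k\in I).
\end{equation}

Let $\Sigma$ be positive stable with $\EE e^{-u\Sigma}=\exp\{-\Gamma(1-\alpha_1)u^{\alpha_1}\}$. Then
\[
\EE\Sigma^{-\alpha_1}=\frac1{\Gamma(\alpha_1)}\int_0^\infty u^{\alpha_1-1}\EE e^{-u\Sigma}\,du=\frac1{\alpha_1\Gamma(\alpha_1)\Gamma(1-\alpha_1)}=\kappa .
\]
Take any $k=k(\gamma)\in I$ and $s>0$, and let $n_s$ be the last index with $\sum_{i=k}^{n_s}\lambda_i\le s$. This sum tends to $s$. Since $1-\EE_1e^{-uX_1}\sim\Gamma(1-\alpha_1)u^{\alpha_1}$ as $u\downarrow0$, the sum $\sum_{i=k}^{n_s}X_i/t_i$ converges in law to $s^{1/\alpha_1}\Sigma$. Hence
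\[
\PP_1(\Lambda(k)>s)=\PP_1(\tau(k)>n_s)\to\PP(\Sigma^{-\alpha_1}>s).
\]
As $k(\gamma)$ was arbitrary, there is a fixed $s_0$ such that, for large $\gamma$,
\begin{equation}\label{gain}
\EE_1\min\{\Lambda(k),s_0\}\ge\kappa-\varepsilon\qquad\text{for all }k\in I .
\end{equation}

Under $\PP_1$, start at $k_1=N_0+1$ and put $k_{j+1}=\tau(k_j)+1$. Let $\mathcal N\le N$ be the number of the $k_j$ that lie in $I$. The event $\{k_j=k\}$ is independent of $X_k,X_{k+1},\dots$. Summing (\ref{step}) and (\ref{gain}) over the stages gives
\[
N\le D_L(T)\,\EE_1\mathcal N,\qquad(\kappa-\varepsilon)\,\EE_1\mathcal N\le\sum_{i\in I}\lambda_i+s_0 .
\]
With (\ref{clock}), these yield $\liminf\gamma^{-1/\rho}D_L(T)\ge(\kappa-\varepsilon)/(1+2\varepsilon)$. Let $\varepsilon\downarrow0$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{linear}.}
Use the reduction above. Now $A_h$ is a union of $n$ sets $A=\{x:Mx\in B\}$. After deleting dependent rows, $M$ is a $d\times n$ matrix of rank $d\le m'$. The bounds below are trivial for $d=0$, so let $d\ge1$. Write $M_i$ for the columns of $M$ and $M_J$ for the submatrix with columns in $J$, and put $\delta=\alpha_0-\alpha_1$.

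For $x\in[1,\infty)^n$ let $x_i^0=x_i^{\alpha_1/\alpha_0}\le x_i$. The map $x\mapsto x^0$ carries $Q_1$ to $Q_0$. Consider the linear program
\[
\phi(x)=\min\Big\{\sum_iv_i/x_i:\ v\ge0,\ Mv=M(x-x^0)\Big\}.
\]
The choice $v=x-x^0$ shows that $\phi(x)\le n$. There is an optimal basis $J$, which is both primal and dual feasible. Thus $|J|=d$, the matrix $M_J$ is invertible, and an optimal $v$ is supported on $J$. The vector $y=x^0+v$ satisfies
\begin{equation}\label{lp}
y\ge\one,\qquad My=Mx,\qquad \sum_{i\in J}y_i/x_i\le2n,\qquad y\le(1+\phi(x))x .
\end{equation}

For fixed $J$ we have $y_{J^c}=x^0_{J^c}$ and $y_J=x_J+M_J^{-1}M_{J^c}(x-x^0)_{J^c}$. So, given $x_{J^c}$, the map $x_J\mapsto y_J$ is a translation. Put
\[
r_J(x)=\prod_{i\in J}\frac{f_1(x_i)}{f_0(y_i)}\le\prod_{i\in J}x_i^{\delta}\Big(\frac{y_i}{x_i}\Big)^{1+\alpha_0}=\prod_{i\in J}y_i^{\delta}\Big(\frac{y_i}{x_i}\Big)^{1+\alpha_1}.
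\]
Suppose that on a Borel set $G$ we have $r_J(x)\le\psi_J(y)$ whenever $J$ is an optimal basis for $x$, where $\psi_J\ge0$. Integrate over $x_J$ using the translation, then over $x_{J^c}$, and sum over $J$. Since $x\in A$ if and only if $y\in A$, this gives
\begin{equation}\label{transport}
Q_1(A\cap G)\le\int_A\sum_{|J|=d}\psi_J(y)\,Q_0(dy).
\end{equation}

(i) Apply (\ref{R}) to $U_i=x_i^{-\alpha_1}$, with $m'$ in place of $m$, and let $G=\{R\ge e^{-6m'}\}$. Then $Q_1(G^c)\le e^{-2m'}<1/4$. On $G$ we have $\prod_{i\in J}x_i^{\alpha_1}\le\Pi$, where $\Pi=(e^6n/m')^{m'}$. By (\ref{lp}) and the arithmetic-geometric mean inequality, $\prod_{i\in J}y_i/x_i\le(2n/d)^d\le\Pi$. Also $\binom nd\le\Pi$. So (\ref{transport}) gives
\[
Q_1(A\cap G)\le\Pi^{\delta/\alpha_1+(1+\alpha_0)+1}Q_0(A)=\Pi^\omega Q_0(A).
\]
Summing over the $n$ sets $A$ yields $Q_1(A_h)-1/4\le n\Pi^\omega Q_0(A_h)$. By (\ref{half}) and (\ref{geom}),
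\[
\gamma\le4n^2\Pi^\omega\le(Cn/m')^{2+m'\omega},
\]
and (\ref{solve}) proves (i).

(ii) Constants may now depend on $m$. We have $\rho=\alpha_0/\alpha_1\ge2$, and $n\to\infty$ by (i).

\emph{The lower bound.} We first show that $\phi$ is rarely larger than a multiple of $\log n$. We condition on the basic variables, as Dyer, Frieze and McDiarmid (1986) do for programs with random costs. The dual vector $u$ of an optimal basis $J$ satisfies $u\cdot M_i=1/x_i$ for $i\in J$ and $u\cdot M_i\le1/x_i$ for all $i$. The weights $w_i=(u\cdot M_i)^+$ thus depend only on $J$ and $x_J$, and
\[
w_ix_i\le1\ \text{ for all }i,\qquad \phi(x)=u\cdot M(x-x^0)\le m+\sum_{i\notin J}w_ix_i .
\]
For every $w\ge0$,
\[
\EE_1\big(\alpha_1^{-wX_1};\,wX_1\le1\big)\le1 .
\]
This is trivial unless $0<w\le1$. In that case it follows from $\alpha_1^{-z}\le1+(1/\alpha_1-1)z$ on $[0,1]$, together with $\PP_1(wX_1\le1)=1-w^{\alpha_1}$ and $\EE_1(wX_1;wX_1\le1)\le\alpha_1w^{\alpha_1}/(1-\alpha_1)$.

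For each fixed $J$ with $M_J$ invertible, condition on $x_J$ and apply Markov's inequality to the product of these factors over $i\notin J$. Summing over $J$ gives $Q_1(\phi>m+t)\le n^m\alpha_1^t$. Hence $Q_1(1+\phi>L)\le n^{-2}$ for some $L=O(\log n)$ that does not depend on $M$.

Fix $\varepsilon>0$ and let $G_0=\{\sum_ix_i^\delta\le n^{\rho-1+\varepsilon}\}$. For $0<s<1/(\rho-1)\le1$ we have $\EE_1(\sum_iX_i^\delta)^s\le n\EE_1X_1^{\delta s}=O(n)$. Taking $s$ close to $1/(\rho-1)$ shows that $Q_1(G_0)\to1$. On $G=G_0\cap\{1+\phi\le L\}$ we have $y\le Lx$ by (\ref{lp}). So (\ref{transport}) applies with
\[
\psi_J(y)=L^{m(1+\alpha_1)}\prod_{i\in J}y_i^\delta\cdot1\Big\{\sum_iy_i^\delta\le L^\delta n^{\rho-1+\varepsilon}\Big\}.
\]
Since $\sum_J\prod_{i\in J}y_i^\delta\le(\sum_iy_i^\delta)^m$, we obtain
\[
Q_1(A\cap G)\le L^{m(1+\alpha_0)}n^{m(\rho-1+\varepsilon)}Q_0(A).
\]
The exceptional sets for the $n$ choices of $A$ have a union of probability at most $Q_1(G_0^c)+1/n$, which is eventually below $1/4$. As in (i),
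\[
\gamma\le4L^{m(1+\alpha_0)}n^{2+m(\rho-1+\varepsilon)} .
\]
As $\varepsilon$ is arbitrary, this is the required lower bound for $D_P$.

\emph{The upper bound.} Let $b\ge6$, $s=b^{1/\alpha_1}$ and $z\in[s,2s]$. Use consecutive cycles, each consisting of $m+1$ blocks of length $b$, with sums $S_0,\dots,S_m$, followed by $b$ further instants. At the $t$-th of these instants, stop if
\[
S_1-\frac tbS_0\in\Big[z-\frac{3s}b,\,z\Big]\qquad\text{and}\qquad S_j\ge s\quad(2\le j\le m).
\]
This test belongs to $\mathcal L_m$.

After the change, $S_j/s$ converges in law to $\Sigma$, which has a positive density on $(0,\infty)$. So for large $b$, all $m+1$ sums lie in $(2s,3s]$ with probability bounded away from zero. On that event, as $t$ goes from $0$ to $b$, the first statistic falls from above $2s$ to below $s$ in steps of at most $3s/b$. The test then stops within the cycle. Thus $D_L\le Cb$.

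Before the change, since $\alpha_0<1$,
\[
\EE_0\min\{1,S_j/s\}\le b\,\EE_0\min\{1,X_1/s\}\le\frac{b^{1-\rho}}{1-\alpha_0},
\]
and hence $\PP_0(S_j\ge s/2)\le Cb^{1-\rho}$. An alarm in a cycle requires $S_j\ge s/2$ for $1\le j\le m$, and $S_1-S_0\le z\le S_1+3s/b$. Averaged over $z\in[s,2s]$, its probability is therefore at most
\[
\PP_0(S_1\ge s/2)^m\Big(\frac3b+\EE_0\min\{1,S_0/s\}\Big)\le Cb^{-1-m(\rho-1)},
\]
where we used $\rho\ge2$. Choose a $z$ for which the probability does not exceed this average. Then $\EE_0T\ge C^{-1}b^{2+m(\rho-1)}$, and taking $b$ of order $\gamma^{1/(2+m(\rho-1))}$ completes the proof.\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
Let $t=(\log\gamma)/m$. For $t\ge1$, Theorems \ref{main}(i) and \ref{linear}(i) give $D_P(T)/\log\gamma\ge e^{t/C}/(Ct)$, which tends to infinity with $t$. Conversely, if $t$ is bounded, apply Theorem \ref{main}(ii) with $\min\{m,\lfloor\log\gamma\rfloor\}$ statistics.\hfill$\square$

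\end{document}
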